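# The spectral gap of polar slice sampling governs the cost of gradient-free sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar slice sampling is an idealized Markov chain whose spectral gap can be independent of the dimension. We show that this gap measures the difficulty of the sampling problem itself. Consider any smooth and strongly log-concave target on $\mathbb R^d$ whose mode is within distance $O(\sqrt d)$ of the origin, and let $\tau$ be the inverse spectral gap of polar slice sampling. We construct an implementable sampler that reaches total variation accuracy $\varepsilon$ with $\tau^2\,\mathrm{polylog}(d/\varepsilon)$ density evaluations, without gradients and without knowing $\tau$. Conversely, for each individual target, every sampler that does not know its orientation needs at least order $\tau/\log d$ evaluations. At accuracy $1/d$ the exponent $2$ is optimal over the class. Gibbsian polar slice sampling admits no comparable guarantee: its relaxation time can be almost $\sqrt d$ while $\tau=O(\log^2 d)$.

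**Keywords:** MCMC, slice sampling, spectral gap, query complexity

**MSC Classification:** 65C05, 60J22, 68Q25

## 1 Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$, $d\ge2$, with Lebesgue density proportional to $\varrho=e^{-V}$. Suppose that all we can do with the potential $V$ is evaluate it, as in Bayesian inference with a black-box likelihood. We ask how many evaluations an approximate sample requires, and for which targets this number is essentially independent of $d$.

Polar slice sampling (PSS), due to Roberts and Rosenthal [RR02], is based on the function $p_1(x)=|x|^{d-1}\varrho(x)$.

**Algorithm 1.1.** From the state $x$, PSS moves as follows.

1. Draw $t$ uniformly from $(0,p_1(x))$.
2. Draw the next state from the density proportional to $|z|^{1-d}$ on $\{z: p_1(z)>t\}$.

We write $\tau=\tau(V)$ for the inverse of its spectral gap. Rudolf and Schär [RS24] proved $\tau\le2$ for sufficiently smooth rotationally invariant targets that are log-concave along rays. Further families are treated in [Sch23]. However, no efficient implementation of the second step is known in general, and the stated motivation of [RS24] was to transfer such bounds to a feasible method. Its authors ask what happens for asymmetric or off-center targets with smooth, strongly concave log-density, and whether Gibbsian polar slice sampling (GPSS) [SHR23] inherits the gap of PSS. Using the comparison theory of [PRSW24], they recently bounded the gap of GPSS below by $1/16$, again under rotational invariance [RS26].

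**Motivating illustration.** Without symmetry such a transfer fails badly. Take

$$V(x)=\frac{|x|^2}2+\frac{h^2}2\sum_{i=1}^d\sin(x_i/h),\qquad h^4=\frac{\log^2d}{d}.\tag{1.1}$$

The Hessian lies between $I/2$ and $3I/2$, and $\tau=O(\log^2d)$. Yet GPSS has spectral gap $O(d^{-1/2}\log^3d)$. The same holds for hit-and-run and for the isotropic versions of random walk Metropolis, preconditioned Crank–Nicolson and elliptical slice sampling, see Example 3.13. One may therefore suspect that PSS is fast only because its second step hides the work.

We show that this is not so. For every smooth, strongly log-concave target with mode within distance $O(\sqrt d)$ of the origin, the number $N$ of evaluations needed to sample an arbitrarily rotated copy to accuracy $\varepsilon\le1/4$ satisfies

$$\frac{\tau}{\log d}\ \lesssim\ N\ \lesssim\ \tau^2\log^C(d/\varepsilon).\tag{1.2}$$

The constants are polynomial in the conditioning of $V$, see Theorems 3.4 and 3.5. Hence, for bounded conditioning, gradient-free sampling at polylogarithmic cost is possible exactly when PSS has polylogarithmic relaxation time. One explicit algorithm attains the upper bound for all targets. The square is unavoidable: by Theorem 3.12, any sampler that reaches accuracy $1/d$ on all targets with $\tau\le T$ needs order $T^2$ evaluations in high dimension.

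For general targets of this kind, the known gradient-free bounds are linear in $d$ [ALPW24, CCDR26b]. Dimension-independent bounds concern perturbations $e^{-\Phi}$ of a Gaussian and require Lipschitz or trace conditions on $\Phi$ [HSV14, ALPW24, VN26]. The closest result is that of Gopi, Lee and Liu [GLL22], who use $G^2\,\mathrm{polylog}(d/\varepsilon)$ evaluations when $\Phi$ is convex and $G$-Lipschitz, and prove a nearly matching worst-case lower bound. In (1.1) the perturbation is not convex and $G^2$ is of order $\sqrt d\log d$. Our bounds depend instead on the relative entropy of $\pi$ with respect to the nearest centered isotropic Gaussian, which determines the order of $\tau$ (Proposition 3.1).

Several ingredients are borrowed. The analysis of $\tau$ starts from the duality of [RS24] and uses the Föllmer process [Leh13, MS24]. The algorithm uses the proximal sampler [LST21, CCSW22], Poisson rejection sampling [BPR06, GLL22] in the form that [CCDR26a] applies to reverse diffusions, and inverse binomial sampling [OAM20]. Gradients are replaced by a signed combination of Gaussian noise operators, a device familiar from Pisier's work on $K$-convexity [Pis89]. Random rotations are a standard source of query lower bounds, see e.g. [CDLLN23].

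Section 2 fixes notation and the cost model. Section 3 contains the results and their proofs, and Section 4 discusses limitations. Three auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\mu(g)=\int g\,d\mu$. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $\kappa\ge2$, and $a\lesssim b$ means $a\le\kappa^Cb$. If also $b\lesssim a$, we write $a\asymp b$.

For a random variable $Y$ we use the $L_k$-norms $\|Y\|_k$ and the norm $\|Y\|_\psi=\inf\{s>0:\mathbb Ee^{|Y|/s}\le3\}$. Recall that $\mathbb P(|Y|>t)\le3e^{-t/\|Y\|_\psi}$ and $\|Y\|_k\le Ck\|Y\|_\psi$.

**Definition 2.1.** The class $\mathcal V(d,\kappa)$ consists of all $V\in C^2(\mathbb R^d)$ with
$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad|\nabla V(0)|\le\kappa\sqrt d .$$
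We denote the corresponding target by $\pi=\pi_V$ and put
$$\Phi(x)=V(x)-|x|^2/2,\qquad W(x)=-\log p_1(x)=V(x)-(d-1)\log|x|.$$

**Definition 2.2.** A *sampler* is a measurable randomized algorithm, working in exact arithmetic, that evaluates $V$ at adaptively chosen points and returns a point of $\mathbb R^d$. It *samples $\pi_V$ to accuracy $\varepsilon$ with $N$ evaluations* if the following holds: when it is aborted (with output $0$) as soon as it requests more than $N$ values, its output law is within total variation distance $\varepsilon$ of $\pi_V$.

**Spectral gap.** For a $\pi$-invariant kernel $P$, let $\mathsf{gap}_\pi(P)=1-\|P-\pi\|_{L_2(\pi)\to L_2(\pi)}$. Let $X\sim\pi$ and let $\Gamma$ be an independent standard exponential variable. Then $S=W(X)+\Gamma$ is the negative logarithm of the threshold in Algorithm 1.1. By [RS24, Theorem 3.2], PSS and its chain of thresholds have the same gap, which gives

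$$\tau=\sup_g\frac{\operatorname{Var}g(S)}{\mathbb E\operatorname{Var}(g(S)\mid X)}.\tag{2.1}$$

**Log-concave measures.** Let $\mu$ have a potential with Hessian at least $\alpha I$. The Poincaré, concentration and transport inequalities [BGL14] state that

$$\operatorname{Var}_\mu g\le\frac{\mu(|\nabla g|^2)}\alpha,\qquad\mu(e^{g-\mu(g)})\le e^{\operatorname{Lip}(g)^2/(2\alpha)},\qquad\mathcal W_2(\nu,\mu)^2\le\frac2\alpha\operatorname{KL}(\nu|\mu).\tag{2.2}$$

Moreover, the mean squared distance to the mode is at most $d/\alpha$. If the Hessian is also at most $\kappa I$, then the covariance of $\mu$ is at least $I/\kappa$, and its density is bounded by the maximal density of $N(0,I/\kappa)$. In particular,

$$\mu(\{x:|x-y|\le r\})\le(e\kappa r^2/d)^{d/2}.\tag{2.3}$$

For $V\in\mathcal V(d,\kappa)$ it follows that $\lambda_*=(\mathbb E|X|^2/d)^{1/2}$ lies in $[\kappa^{-1},\kappa^3]$. Put $D=D(V)=\operatorname{KL}(\pi|N(0,\lambda_*^2I))$. A direct computation gives

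$$\operatorname{KL}(\pi|N(0,\lambda^2I))=D+\frac d2\Big(\frac{\lambda_*^2}{\lambda^2}-1-\log\frac{\lambda_*^2}{\lambda^2}\Big)\ge D,\tag{2.4}$$

and the density bound gives $D\lesssim d$.

For $\lambda\in[\kappa^{-1},\kappa^3]$, the potential $V(\lambda\,\cdot)$ belongs to $\mathcal V(d,\kappa^7)$ and has the same $\tau$ and $D$. So in the analysis we may assume that $V$ is *normalized*, meaning $\lambda_*=1$. With $r_0=\sqrt{d-1}$, (2.2) then yields $\||X|-r_0\|_k\lesssim\sqrt k$.

**The Föllmer process.** Let $\Psi\in C^2$ satisfy $\alpha I\preceq I+\nabla^2\Psi\preceq\beta I$ with $0<\alpha\le1\le\beta$, and let $\nu\propto e^{-\Psi}\gamma$. For a Brownian motion $B$ with filtration $(\mathcal F_t)$ and $Z\sim\gamma$, consider
$$dX_t=u(t,X_t)\,dt+dB_t,\quad X_0=0,\qquad u(t,x)=\nabla_x\log\mathbb Ee^{-\Psi(x+\sqrt{1-t}Z)}.$$
Write $u_t=u(t,X_t)$, $J_t=\nabla_xu(t,X_t)$ and $|b|_2^2=\int_0^1|b_t|^2dt$. It is known [Leh13] that

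$$X_1\sim\nu,\qquad\mathbb E|u|_2^2=2\operatorname{KL}(\nu|\gamma),\qquad du_t=J_t\,dB_t,\qquad u_1=-\nabla\Psi(X_1).\tag{2.5}$$

We have $J_t=(1-t)^{-2}\operatorname{Cov}(X_1|\mathcal F_t)-(1-t)^{-1}I$. As in [MS24], the covariance bounds above give
$$-(\beta-1)I\preceq J_t\preceq\frac{1-\alpha}{\alpha+(1-\alpha)t}\,I.$$
The upper bound integrates to $\log(1/\alpha)$. Hence adding $\int_0^\cdot b_s\,ds$ to $B$ moves each $X_t$ by at most $|b|_2/\alpha$. The corresponding derivative $Y$ solves $\dot Y_t=J_tY_t+b_t$, $Y_0=0$, and satisfies $|Y_t|\le|b|_2/\alpha$.

If $b$ is adapted with $\mathbb E|b|_2^2<\infty$, integration by parts on Wiener space [Nua06, Sections 1.3 and 2.2] gives

$$\mathbb E\Big[G(X_1)\int_0^1\langle b_t,dB_t\rangle\Big]=\mathbb E\langle\nabla G(X_1),Y_1\rangle\tag{2.6}$$

for locally Lipschitz $G$ whose gradient grows at most linearly.

## 3 Spectral Gap and Sampling Cost

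We first determine the order of $\tau$. We then prove the two bounds in (1.2) and the optimality of the exponent, and finally return to GPSS.

### 3.1 Polar Slice Sampling

**Proposition 3.1.** Every $V\in\mathcal V(d,\kappa)$ satisfies $\tau(V)\asymp1+D(V)$.

For a Gaussian target $N(m,\Sigma)$ in the class this reads $\tau\asymp1+|m|^2+\min_s\|\Sigma-sI\|_F^2$. Thus all orders between $1$ and $d$ occur.

In this subsection $V$ is normalized and we use the Föllmer process with $\Psi=\Phi$. Then $\|J_t\|\le\kappa$, $|Y_t|\le\kappa|b|_2$ and $|\dot Y|_2\le(1+\kappa^2)|b|_2$.

**Lemma 3.2.** We have $\operatorname{Var}_\pi\Phi\asymp D$.

*Proof.* Since $u$ is a martingale and $\dot Y$ is adapted, (2.5) and (2.6) give
$$-\mathbb E\Big[\Phi(X_1)\int_0^1\langle b_t,dB_t\rangle\Big]=\mathbb E\langle u_1,Y_1\rangle=\mathbb E\int_0^1\langle u_t,\dot Y_t\rangle\,dt.$$
Let $b$ be the integrand in the martingale representation of $-\Phi(X_1)$. Then Cauchy–Schwarz yields $\operatorname{Var}_\pi\Phi\le2(1+\kappa^2)^2D$.

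Now let $b_t=u_t-J_t\int_0^tu_s\,ds$. Then $\dot Y=u$ and $|b|_2\le(1+\kappa)|u|_2$. The right-hand side above equals $2D$, so $\operatorname{Var}_\pi\Phi\ge2D/(1+\kappa)^2$. ∎

Next we remove the singularity of $W$ at the origin. Put $r_1=\sqrt d/(8\kappa)\le r_0/2$. Since $|\nabla V(x)|\le2\kappa\sqrt d$ for $|x|\le\sqrt d$, the function $r\mapsto W(r\theta)$ is non-increasing on $(0,2r_1]$ for every unit vector $\theta$. Define $\widetilde W$ like $W$, but with $\log r$ replaced on $[0,r_1]$ by its tangent at $r_1$. Then

$$W(r_1\theta)\le\widetilde W(r\theta)\le W(r\theta)\quad\text{for }r\le r_1.\tag{3.1}$$

Moreover, for $r=|x|>0$,
$$|\nabla(\widetilde W-\Phi)(x)|=\big|r-r_0^2/\max(r,r_1)\big|\lesssim|r-r_0|.$$

**Lemma 3.3.** For $s\in\mathbb R$ let $A_-=\{\widetilde W<s-1\}$, $A_0=\{s-1\le\widetilde W<s\}$ and $A_+=\{\widetilde W\ge s\}$. Then
$$\min\{\pi(A_-),\pi(A_+)\}\lesssim\sqrt{1+D}\;\pi(A_0).$$

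*Proof.* Let $A$ be the less probable of $A_\pm$, and put $p=\pi(A)$ and $p_0=\pi(A_0)$. We may assume $p>p_0$. Lemma A.2 provides an adapted $b$ with $|b|_2\le1$ such that $\xi=\int_0^1\langle b_t,dB_t\rangle$ satisfies
$$\mathbb E[1_A(X_1)\xi]\ge\tfrac p4\sqrt{\log(1/p)}.$$

Let $\Xi=\langle\nabla\widetilde W(X_1),Y_1\rangle$. By Itô's formula,
$$-\langle\nabla\Phi(X_1),Y_1\rangle=\int_0^1\langle u_t,\dot Y_t\rangle\,dt+\int_0^1\langle J_tY_t,dB_t\rangle.$$
The stochastic integral has quadratic variation at most $\kappa^4$. The first integral is at most $(1+\kappa^2)|u|_2$ in modulus. The functional $|u|_2$ has mean at most $\sqrt{2D}$ and is $\kappa^2$-Lipschitz under Cameron–Martin shifts of $B$. Gaussian concentration and the bound on $\nabla(\widetilde W-\Phi)$ therefore give
$$\|\Xi\|_k+\|\xi\|_k\lesssim\sqrt{D+k},\qquad k\ge2.$$

Choose $g\in C^1(\mathbb R;[0,1])$ with $|g'|\le2\cdot1_{(s-1,s)}$ such that $g(\widetilde W)=1_A$ outside $A_0$. Applying (2.6) to $g(\widetilde W)$ yields
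$$\tfrac p4\sqrt{\log(1/p)}\le\mathbb E\big[1_{A_0}(X_1)(2|\Xi|+|\xi|)\big].$$
In particular $p_0>0$. By Hölder's inequality with $k=2+\log(1/p_0)$, the right-hand side is $\lesssim p_0\sqrt{D+k}$. As $p\le1/2$, the ratio $y=p/p_0$ thus satisfies $y^2\lesssim1+D+\log y$. Hence $y\lesssim\sqrt{1+D}$. ∎

*Proof of Proposition 3.1.* **Lower bound.** Taking $g(s)=s$ in (2.1) gives $\tau\ge1+\operatorname{Var}_\pi W$. For $d<6$ we are done, because $D\lesssim d$. For $d\ge6$, (2.3) gives $\|r_0/|X|\|_4\lesssim1$. Since $|\nabla(W-\Phi)|=|r-r_0|(1+r_0/r)$, the Poincaré inequality shows $\operatorname{Var}_\pi(W-\Phi)\lesssim1$. Lemma 3.2 now gives $D\lesssim\tau$.

**Upper bound.** In polar coordinates $\pi$ equals $C_V^{-1}e^{-W(r\theta)}\,dr\,d\theta$ for a constant $C_V$. So $S$ has density
$$q(s)=\mathbb E\big[e^{W(X)-s}1_{\{W(X)<s\}}\big]=C_V^{-1}e^{-s}\iint1_{\{W(r\theta)<s\}}\,dr\,d\theta.$$
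In particular $\pi(s-1\le W<s)\le e\,q(s)$. Let
$$\mathcal N=\{r\theta:\ r\le r_1,\ W(r_1\theta)<s,\ W(r\theta)\ge s-1\}.$$
If $W(r_1\theta)<s$, then $W(r\theta)<s$ for all $r\in[r_1,2r_1]$. Comparing ray by ray, we get $\pi(\mathcal N)\le e\,q(s)$.

By (3.1),
$$A_0\subset\{s-1\le W<s\}\cup\mathcal N,\qquad\{W\ge s\}\subset A_+\cup\mathcal N,\qquad\{W<s\}\subset A_-\cup A_0.$$
Also $\mathbb P(S<s)\le\pi(W<s)$ and $\mathbb P(S\ge s)=\pi(W\ge s)+q(s)$. Lemma 3.3 therefore yields
$$\min\{\mathbb P(S<s),\mathbb P(S\ge s)\}\lesssim\sqrt{1+D}\;q(s).$$
On the real line, such a bound with constant $K$ implies a Poincaré inequality with constant $4K^2$ [BH97]. Hence $\operatorname{Var}h(S)\lesssim(1+D)\,\mathbb Eh'(S)^2$ for Lipschitz $h$.

By density it suffices to consider bounded continuous $g$ in (2.1). Put $h(w)=\mathbb Eg(w+\Gamma)$, so that $g=h-h'$. Then $g^2=h^2-(h^2)'+(h')^2$, and integration by parts gives $\operatorname{Var}g(w+\Gamma)=\mathbb Eh'(w+\Gamma)^2$. Consequently,
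$$\operatorname{Var}g(S)\le2\operatorname{Var}h(S)+2\,\mathbb Eh'(S)^2\lesssim(1+D)\,\mathbb E\operatorname{Var}(g(S)\mid X).\qquad∎$$

### 3.2 A Lower Bound for Every Target

In the next theorem the sampler may know $V$ completely. Only the orientation is hidden.

**Theorem 3.4.** Let $V\in\mathcal V(d,\kappa)$. Suppose that a sampler samples $\pi_{V\circ U}$ to accuracy $1/4$ with $N\ge1$ evaluations for every orthogonal matrix $U$. Then $N\gtrsim\tau(V)/\log d$.

*Proof.* Let $V$ be normalized and put $n=N+1$. By Proposition 3.1 and $D\lesssim d$, we may assume that $n\le d$ and that $D$, hence also $d$, exceeds a large power of $\kappa$.

Add a constant to $\Phi$ so that $d\pi/d\gamma=e^{-\Phi}$, and thus $\pi(\Phi)=-D$. By Lemma 3.2 and Chebyshev's inequality, there is $a$ with $1\le a\lesssim1$ such that
$$A=\{x:\ \Phi(x)\le-D/2,\ \big||x|-r_0\big|\le a\}$$
has $\pi(A)\ge3/4$. We may assume $r_0\ge2a+2$.

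Let $U$ be Haar distributed, let $x_1,\dots,x_N$ be the queries and let $x_n$ be the output. Orthonormalize these points successively to $e_1,\dots,e_n$, inserting a new unit vector in case of linear dependence. Given the internal randomness and $Ue_1,\dots,Ue_{j-1}$, the vector $e_j$ is determined, and $Ue_j$ is uniform among the unit vectors orthogonal to its predecessors. So $E=\operatorname{span}(Ue_1,\dots,Ue_n)$ is a uniformly distributed subspace. It contains $Ux_n$, whence
$$\mathbb P(E\cap A\ne\emptyset)\ge1/2.$$

We now bound this probability from above. Let $\delta=1/(6\kappa\sqrt d)$. Since $|\nabla\Phi(x)|\le3\kappa\sqrt d$ for $|x|\le2r_0$, we have $\Phi\le1-D/2$ on the $2\delta$-neighborhood $A^+$ of $A$. Hence $\gamma(A^+)\le e^{1-D/2}$.

Let $\Omega$ be the set of unit vectors within distance $\delta/(2r_0)$ of the direction of a point of $A$. For $\theta\in\Omega$, we have $r\theta\in A^+$ for all $r$ in a subinterval of $[r_0-a-1,r_0+a+1]$ of length $2\delta$. On that range the density of $|Z|$, $Z\sim\gamma$, is at least $e^{-Ca^2}$. So $\Omega$ has normalized surface measure at most $\delta^{-1}e^{Ca^2-D/2}$. This measure is also the expected fraction of the unit sphere of $E$ covered by $\Omega$.

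If $E$ meets $A$, the covered part contains a cap of radius $\delta/(2r_0)$, so the fraction is at least $(\delta/(6r_0))^n$. Markov's inequality gives
$$1/2\le(36\kappa d)^{n+1}e^{Ca^2-D/2}.$$
Thus $D\lesssim N\log d$, and Proposition 3.1 completes the proof. ∎

For shifted Gaussians the bound is attained up to logarithms, by [GLL22].

### 3.3 An Implementable Sampler

**Theorem 3.5.** For all $d$, $\kappa$ and $\varepsilon\in(0,1/2)$ there is an explicit sampler that, for every $V\in\mathcal V(d,\kappa)$, samples $\pi_V$ to accuracy $\varepsilon$ with at most
$$\kappa^C\,\tau(V)^2\log^C(d/\varepsilon)$$
evaluations.

**Remark 3.6.**

- The sampler is given only $d$, $\kappa$ and $\varepsilon$. Its cost adapts to $\tau(V)$.
- Apart from evaluating $V$, it draws Gaussian vectors, forms linear combinations and performs scalar operations. Its arithmetic cost is $O(d)$ times the stated bound.
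- The idea is to sample a smoothed target first and then remove the smoothing in many small steps. This creates a bias, which one rejection step on the whole path corrects.

Assume for now that we know a number $T$ with $\max\{1,\operatorname{Var}_\gamma\Phi\}\le T\le4\kappa^2d$. By the Poincaré inequality, $T=4\kappa^2d$ always qualifies. Here $V$ need not be normalized. Only differences of values of $\Phi$ will be used, so we may assume $\gamma(\Phi)=0$.

Let $\ell$ be the least even integer above $C_1\log(d\kappa/\varepsilon)$, where the large universal constant $C_1$ is chosen last. Put
$$\eta=\frac1{\kappa^{20}T\ell^7},\qquad M=\lceil\ell/\eta\rceil,\qquad n=\lceil\kappa\ell/\eta^2\rceil.$$
Call a quantity *negligible* if it is at most $(d\kappa\ell)^Ce^{-c\ell}$, with $C,c$ independent of $C_1$. This property survives square roots and multiplication by $n$ or $M$.

Let $K_t(y,\cdot)=N(e^{-t}y,(1-e^{-2t})I)$ be the Ornstein–Uhlenbeck kernel. Put $t_i=\eta(1-\eta)^i$ and $F_i=K_{t_i}\Phi$ for $0\le i\le M$. For $1\le i\le M$ put $\Delta_i=t_{i-1}-t_i$ and
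$$R_i(y,dx)=\exp\big(F_{i-1}(y)-F_i(x)-\Lambda_i(y)\big)\,K_{\Delta_i}(y,dx),$$
where $\Lambda_i(y)$ makes this a probability measure. Since $K_{\Delta_i}F_i=F_{i-1}$,

$$\Lambda_i(y)=\operatorname{KL}\big(K_{\Delta_i}(y,\cdot)\,\big|\,R_i(y,\cdot)\big)\ge0.\tag{3.2}$$

Each $F_i$ satisfies $\gamma(F_i)=0$, $\operatorname{Var}_\gamma F_i\le T$ and $\kappa^{-1}I\preceq I+\nabla^2F_i\preceq\kappa I$.

**The Poisson test.** Suppose that, given a proposal, we can generate independent copies of a random number $\hat f$. Generate a Poisson$(2)$ number of copies, clip them to values $\bar f_j\in[-1,1]$, and accept with probability $\prod_j(1-\bar f_j)/2$. Given the proposal, the acceptance probability is $e^{-1-\tilde f}\ge e^{-2}$, where $\tilde f$ is the conditional mean of a clipped copy. A *loop* tests independent proposals until one is accepted.

**Lemma 3.7.** Let the proposals have law $\nu$. Suppose that a function $f$ satisfies $\nu(e^{-2f})\le12$ and $\nu(|\tilde f-f|>\delta)\le\delta\le1$. Then the output of the loop is within total variation distance $C\sqrt\delta$ of the law proportional to $e^{-f}\nu$. The acceptance probability $a$ of a test satisfies $|ea-\nu(e^{-f})|\le C\sqrt\delta$.

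*Proof.* Use $|\tilde f|\le1$ and apply Cauchy–Schwarz on the exceptional set. This gives $\nu(|e^{-\tilde f}-e^{-f}|)\le e^2\delta+e\delta+\sqrt{12\delta}$. Both claims follow, since $ea=\nu(e^{-\tilde f})\ge1/e$. ∎

**The inner loop at $(i,y)$.** This loop imitates $R_i(y,\cdot)$. Set
$$\Psi(z)=\Phi\big(e^{-t_{i-1}}y+\sqrt{1-e^{-2t_{i-1}}}\,z\big),\qquad\rho=\Big(1-\frac{1-e^{-2t_i}}{1-e^{-2t_{i-1}}}\Big)^{1/2}.$$
Concavity of $1-e^{-2t}$ gives $\rho^2\le\eta$. Let $r_j,w_j$, $1\le j\le\ell$, be the nodes and weights that Lemma A.3 associates with $\rho$. Propose $x=e^{-\Delta_i}y+\sqrt{1-e^{-2\Delta_i}}\,\xi$ with $\xi\sim\gamma$, and test it with

$$\hat f=\sum_{j=1}^\ell w_j\Big[\Psi\big(r_j\xi+\sqrt{1-r_j^2}\,Z\big)-\Psi(Z)\Big],\tag{3.3}$$

where each copy uses a fresh $Z\sim\gamma$. Let $a_i(y)$ be the acceptance probability and $\sigma_i(y)^2=\operatorname{Var}_\gamma\Psi$. Call $y$ *$i$-good* if $\sigma_i(y)\le\kappa^5\sqrt{T\ell}$.

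**Lemma 3.8.** If $y$ is $i$-good, the output law of the inner loop is at negligible distance from $R_i(y,\cdot)$, and $|1+\log a_i(y)-\Lambda_i(y)|$ is negligible.

*Proof.* Let $\Psi=\sum_k\Psi_k$ be the orthogonal decomposition into Hermite polynomials of degree $k$, and write $\sigma=\sigma_i(y)$. By Mehler's formula,
$$f(\xi):=F_i(x)-F_{i-1}(y)=\sum_{k\ge1}\rho^k\Psi_k(\xi),\qquad\mathbb E[\hat f\mid\xi]=\sum_{k\ge1}\Big(\sum_jw_jr_j^k\Big)\Psi_k(\xi).$$
By Lemma A.3 the two functions are at negligible distance in $L_2(\gamma)$.

Every argument of $\Psi$ in (3.3) is standard Gaussian, and $\|\nabla^2\Psi\|\le\kappa$. So Lemmas A.1(ii) and A.3 give
$$\|\hat f\|_\psi\le16\sqrt\eta\,\ell^2(\sigma+\kappa)\le1/\ell.$$
Clipping therefore changes $\hat f$ negligibly in $L_2$, and $\|\tilde f-f\|_2$ is negligible.

Finally, $2f$ has mean zero, variance at most $4\eta\sigma^2\le1$, and Hessian norm at most $2\eta\kappa\le1/2$. Lemma A.1(i) gives $\gamma(e^{-2f})\le e$. Now apply Lemma 3.7, noting that $\gamma(e^{-f})=e^{\Lambda_i(y)}\ge1$. ∎

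**Algorithm 3.9.** The sampler is step 3, which calls the routines in steps 1 and 2.

1. *Generating a path.* Draw $x\sim\gamma$. Repeat $n$ times: draw $y\sim K_{\Delta_1}(x,\cdot)$ and replace $x$ by the output of the inner loop at $(1,y)$. Call the result $x_1$. For $i=2,\dots,M$, let $x_i$ be the output of the inner loop at $(i,x_{i-1})$. The path is $\omega=(x_1,\dots,x_M)$.
2. *Estimating its weight.* For each $i=2,\dots,M$, run the inner loop at $(i,x_{i-1})$ afresh $M\ell$ times. Average the numbers $1-\sum_{k=1}^g1/k$ over these runs, where $g$ is the number of rejections in a run. Let $\hat\Lambda(\omega)$ be the sum of these averages.
3. *Outer loop.* Propose paths $\omega$ and test them with $\hat f=\hat\Lambda(\omega')-\hat\Lambda(\omega)$. Each copy of $\hat f$ uses a fresh path $\omega'$ and fresh estimates. Return the endpoint $x_M$ of the first accepted path.

We compare this with three exact path laws. Let $\mu\propto e^{-F_1}\gamma$.

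- Under $\mathbb G$, we have $x_1\sim\gamma$ and $x_i\sim K_{\Delta_i}(x_{i-1},\cdot)$. All $x_i$ then have law $\gamma$.
- Under $\mathbb Q$, we have $x_1\sim\mu$ and $x_i\sim R_i(x_{i-1},\cdot)$.
- The law $\mathbb P^*$ is proportional to $e^{-F_M(x_M)}\mathbb G$.

With $\Lambda(\omega)=\sum_{i=2}^M\Lambda_i(x_{i-1})$, the exponents telescope:

$$\frac{d\mathbb Q}{d\mathbb G}=\frac{e^{-F_M(x_M)-\Lambda}}{\gamma(e^{-F_1})},\qquad\text{so}\qquad\mathbb P^*\propto e^\Lambda\,\mathbb Q.\tag{3.4}$$

Call a path *good* if $x_{i-1}$ is $i$-good for all $i\ge2$.

**Lemma 3.10.** The law of a generated path is at negligible distance from $\mathbb Q$. Under $\mathbb Q$, paths are good except with negligible probability.

*Proof.* The functions $\Psi$ belonging to $y$ and $y'$ differ by a $\kappa|y-y'|$-Lipschitz function. By the Poincaré inequality, $\sigma_i$ is thus $\kappa$-Lipschitz. The law of total variance gives $\gamma(\sigma_i^2)\le T$. Hence

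$$\gamma(\{y\text{ is not }i\text{-good}\})\le\exp(-\kappa^8T\ell/8).\tag{3.5}$$

Let $p=1+1/(2\kappa)$. Its conjugate exponent is at most $3\kappa$. Lemma A.1(i) and Jensen's inequality give

$$1\le\gamma(e^{-F_i})\le e^{\kappa T/2},\qquad\gamma(e^{-pF_i})\le e^{2\kappa T},\qquad\gamma(e^{(p-1)F_i})\le e^{T/16}.\tag{3.6}$$

Thus $d\mathbb Q/d\mathbb G\le e^{-F_M(x_M)}$, and Hölder's inequality yields
$$\mathbb Q(g)\le e^{2\kappa T}\,\mathbb G(g)^{1/(3\kappa)}\qquad\text{for }0\le g\le1.$$
With (3.5), this proves the second claim.

Since $K_t$ is $\gamma$-reversible, $K_{\Delta_1}R_1$ is the proximal sampler for $\mu$ with step size $h=e^{2\Delta_1}-1\ge2\eta^2$. For an $\alpha$-strongly log-concave target, that chain contracts relative entropy by the factor $(1+\alpha h)^{-2}$ per step [CCSW22]. Let $\mu_j=\gamma(K_{\Delta_1}R_1)^j$. As $\operatorname{KL}(\gamma|\mu)=\log\gamma(e^{-F_1})\le\kappa T/2$, the distance from $\mu_n$ to $\mu$ is negligible.

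By invariance of $\mu$ and (3.6),
$$\|d\mu_j/d\mu\|_{L_p(\mu)}\le\|d\gamma/d\mu\|_{L_p(\mu)}\le e^T.$$
A second use of Hölder's inequality gives $\mu_j(g)\le e^{2T}\gamma(g)^{1/(9\kappa^2)}$ for $0\le g\le1$. Take for $g(x)$ the probability that a draw from $K_{\Delta_1}(x,\cdot)$ is not $1$-good. By (3.5), the exact chain applies $R_1$ only at $1$-good points, except with negligible probability. Coupling the exact and the implemented transitions step by step, using Lemma 3.8, proves the first claim. ∎

The weight $\Lambda$ can be of order $T$. The key point is that it hardly fluctuates.

**Lemma 3.11.** There is a number $m$ with $\mathbb Q\big(e^{(\ell-1)|\Lambda-m^2|}\big)\le9$.

*Proof.* Differentiation under the integral gives
$$\nabla\Lambda_i=e^{-\Delta_i}(K_{\Delta_i}\nabla F_i-R_i\nabla F_i).$$
The potential of $R_i(y,\cdot)$ has Hessian at least $I/(4\Delta_i)$, and $\nabla F_i$ is $\kappa$-Lipschitz. The transport inequality and (3.2) give $|\nabla\Lambda_i|\le\kappa\sqrt{8\Delta_i\Lambda_i}$. So $\sqrt{\Lambda_i}$ is $\kappa\sqrt{2\Delta_i}$-Lipschitz.

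Parametrize paths by the vector $\zeta\in\mathbb R^{dM}$ of their standard Gaussian innovations under $\mathbb G$. Then $x_i=A_i\zeta$ with $A_iA_i^\top=I$. Since $\sum_i\Delta_i\le\eta$, the function $\sqrt\Lambda$ is $\kappa\sqrt{2\eta}$-Lipschitz in $\zeta$. In these coordinates the potential of $\mathbb P^*$ has Hessian at least $I/\kappa$. Put $m=\mathbb P^*(\sqrt\Lambda)$ and $G=\sqrt\Lambda-m$. By (2.2),
$$\mathbb P^*(e^{sG})\le e^{s^2v/2}\quad\text{for all }s\in\mathbb R,\qquad v=2\kappa^3\eta\le1/4.$$

By (3.4), (3.6) and $\Lambda\ge m^2+2mG$,
$$e^{-\kappa T/2}\le\frac{\gamma(e^{-F_1})}{\gamma(e^{-F_M})}=\mathbb P^*(e^{-\Lambda})\le e^{-m^2(1-2v)}.$$
Hence $m^2\le\kappa T$. Under $\mathbb P^*$ we obtain
$$\|\Lambda-m^2\|_\psi=\|2mG+G^2\|_\psi\le C(m\sqrt v+v)\le1/\ell.$$
Jensen's inequality then gives $\mathbb P^*(e^{m^2-\Lambda})\ge1/3$. So $d\mathbb Q/d\mathbb P^*\le3e^{|\Lambda-m^2|}$, and the claim follows. ∎

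*Proof of Theorem 3.5.* **Accuracy.** In a loop with acceptance probability $a$, the number $g$ of rejections satisfies
$$\mathbb E\sum_{k=1}^g\frac1k=\sum_{k\ge1}\frac{(1-a)^k}k=-\log a.$$
By Lemma 3.8, $\hat\Lambda(\omega)$ therefore has mean $\Lambda(\omega)$ up to a negligible error whenever $\omega$ is good. Since $a\ge e^{-2}$, the harmonic sums are uniformly sub-Gaussian. Given $\omega$, the estimate is thus sub-Gaussian around its mean, with variance parameter at most $C/\ell$.

By Lemma 3.10, replacing all generated paths by exact draws from $\mathbb Q$ changes the output law negligibly. Let $\mathcal E$ be the set of good paths with $|\Lambda-m^2|\le1/8$. By Lemmas 3.10 and 3.11 its complement has negligible probability.

For $\omega,\omega'\in\mathcal E$, clipping changes the mean of $\hat\Lambda(\omega')-\hat\Lambda(\omega)$ negligibly. So on $\mathcal E$ the function $\tilde f$ of the outer loop is negligibly close to
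$$f=\mathbb Q(\Lambda\mid\mathcal E)-\Lambda.$$
Lemma 3.11 gives $\mathbb Q(e^{-2f})\le9e^{1/4}\le12$. By Lemma 3.7 and (3.4), the law of the accepted path is negligibly close to $\mathbb P^*$.

Under $\mathbb P^*$ the endpoint has law $\pi_M\propto e^{-F_M}\gamma$, whose potential lies in $\mathcal V(d,2\kappa)$. Taylor's formula gives $|F_M-\Phi|(x)\le C\kappa t_M(d+|x|^2)$, and $t_M\le e^{-\ell}$. Hence
$$\operatorname{KL}(\pi|\pi_M)+\operatorname{KL}(\pi_M|\pi)=(\pi-\pi_M)(F_M-\Phi)$$
is negligible. By Pinsker's inequality, so is the total error.

**Cost.** Except with negligible probability, no loop needs more than $\ell$ tests and no test more than $\ell$ copies. An inner loop then uses $O(\ell^3)$ evaluations. The total is at most
$$C\ell^5(n+M^2\ell)\lesssim T^2\ell^{22}.$$

**Choice of the scale.** Given $V\in\mathcal V(d,\kappa)$, draw a uniform unit vector $\theta$. The function $r\mapsto W(r\theta)$ is $\kappa^{-1}$-strongly convex. By ternary search on $[\kappa^{-1}\sqrt d,\kappa^3\sqrt d]$, find a point $r$ of this interval within distance $1$ of the constrained minimizer. This takes $O(\ell)$ evaluations. Put $\lambda=r/\sqrt d$.

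Let $\Phi_*(z)=V(\lambda_*z)-|z|^2/2$ and $g(\theta)=\langle\theta,\nabla\Phi_*(\sqrt d\,\theta)\rangle$. The radial derivative of $W$ at $\lambda_*\sqrt d\,\theta$ equals $(g(\theta)+d^{-1/2})/\lambda_*$. By strong convexity,
$$\sqrt d\,|\lambda-\lambda_*|\lesssim1+|g(\theta)|.$$

Let $R$ be the norm of an independent standard Gaussian vector, so that $\operatorname{Var}R\ge c$ and $\|R-\sqrt d\|_4\le C$. Expanding $\Phi_*(R\theta)$ to first order around $R=\sqrt d$ shows
$$|g(\theta)|\lesssim1+\operatorname{Var}(\Phi_*(R\theta)\mid\theta)^{1/2}.$$
Since $R\theta\sim\gamma$, Lemma A.1 gives $\|g\|_\ell\lesssim\ell\sqrt{1+D}$. By Markov's inequality, (2.4) and Proposition 3.1, we have $\operatorname{KL}(\pi|N(0,\lambda^2I))\lesssim\ell^2\tau$ except with negligible probability.

Replace $V$ by $V(\lambda\,\cdot)$ and $\kappa$ by $\kappa^7$, and multiply the final output by $\lambda$. By Lemma A.1(i), the new $\Phi$ satisfies $\sigma^2:=\operatorname{Var}_\gamma\Phi\lesssim\ell^2\tau$.

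**Choice of $T$.** With independent $Z_j,Z_j'\sim\gamma$, put
$$T=\min\Big\{4\kappa^2d,\ \kappa^2+\max_{j\le\ell}\big(\Phi(Z_j)-\Phi(Z_j')\big)^2\Big\}.$$
If $\sigma\ge\kappa$, Lemma A.1(ii) and the Paley–Zygmund inequality show that each square exceeds $\sigma^2$ with probability at least $c$. Lemma A.1(ii) also bounds the maximum from above. So $\sigma^2\le T\lesssim\ell^4\tau$ except with negligible probability.

Algorithm 3.9 with this $T$ has cost $\lesssim\tau^2\ell^{30}$. For $C_1$ large enough, all negligible errors add up to at most $\varepsilon$. ∎

### 3.4 Optimality of the Exponent

**Theorem 3.12.** There is a universal $c>0$ such that the following holds for all sufficiently large $T$ and all $d\ge T^{30}$. If a sampler samples $\pi_V$ to accuracy $1/d$ with $N$ evaluations for every $V\in\mathcal V(d,2)$ with $\tau(V)\le T$, then $N\ge cT^2$.

For $d=\lceil T^{30}\rceil$ this matches Theorem 3.5 up to a power of $\log T$.

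In the proof, the potential contains a random field whose variance is of order $T$ and is modulated by a relative amount $s$ along a hidden direction. The target responds by an amount of order $Ts$. The law of $N$ observed values changes only by $O(\sqrt Ns)$.

*Proof.* Suppose $N\le T^2$. Below, $o(1)$ refers to $T\to\infty$.

**Step 1: random targets.** Let $h=d^{1/3}$ and $\omega=Z/(h\sqrt G)$, where $Z\sim\gamma$ and $G$ is an independent chi-squared variable with $10$ degrees of freedom. Let $H$ be the centered Gaussian field on $\mathbb R^d$ with covariance $k(x-y)$, where
$$k(x)=\mathbb E\cos\langle\omega,x\rangle=\mathbb Ee^{-|x|^2/(2h^2G)}\le Ce^{-|x|/(4h)}.$$
By (2.3) with $r=\sqrt d/4$, every $V\in\mathcal V(d,2)$ satisfies

$$\sup_y\int k(x-y)\,\pi_V(dx)\le d^{-3}.\tag{3.7}$$

Let $v\sim N(0,I/d)$ be independent of $H$, and put $\phi(x)=\sin\langle v,x\rangle$. Fix a smooth $\zeta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$, and put $\zeta(x)=\zeta_0(|x|/\sqrt d)$. With $\beta=c_0T$ and $0\le s\le1/d$, define
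$$\Phi_s=\sqrt\beta\,\zeta\,e^{s\phi}H,\qquad V_s=\tfrac12|\cdot|^2+\Phi_s,\qquad\pi_s=\pi_{V_s}.$$

Since $\mathbb EG^{-4}<\infty$, derivatives of $H$ of order $j\le4$ in unit directions have variance at most $Ch^{-2j}$, and $H$ has a $C^2$ version. For $j\le2$, the process $(x,e)\mapsto h^j\partial_e^jH(x)$ has bounded variance, is $C$-Lipschitz in $L_2$, and has an index set of dimension at most $2d$. Dudley's bound and the Borell–TIS inequality [AT07] give
$$\sup_{|x|\le4\sqrt d,\ |e|=1}|\partial_e^jH(x)|\le Ch^{-j}\sqrt{d\log d},\qquad j=0,1,2,$$
with probability at least $1-3e^{-d}$.

Let $\mathcal E$ be the event that these bounds hold, that $1/2\le|v|\le2$, and that $\gamma(H^2)\le2$. By (3.7), $\gamma(H^2)$ has mean $1$ and variance at most $2d^{-3}$. So $\mathbb P(\mathcal E^c)\le d^{-2}$.

On $\mathcal E$, the derivatives of $\zeta e^{s\phi}$ of order $j\le2$ are at most $Cd^{-j/2}$ in norm. Therefore
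$$\|\nabla^2\Phi_s\|\le C\sqrt{\beta\log d}\;d^{-1/6}\le\tfrac12,\qquad|\nabla\Phi_s(0)|\le\tfrac12\sqrt d.$$
Thus $V_s\in\mathcal V(d,2)$ and $\operatorname{Var}_\gamma\Phi_s\le C\beta$. For a small enough $c_0$, Lemma A.1(i), (2.4) and Proposition 3.1 give $\tau(V_s)\le T$.

**Step 2: the target responds strongly.** Let $m(s)=\mathbb E\,\pi_s(\phi)$. Denote by $\langle\!\langle\cdot\rangle\!\rangle$ the average over independent $x^1,x^2,x^3\sim\pi_s$. Write $\phi_i=\phi(x^i)$, and let $C_{ij}$ be the covariance function of $\Phi_s$ given $v$, evaluated at $(x^i,x^j)$. Since $\partial_s\Phi_s=\phi\Phi_s$, Gaussian integration by parts in $H$ (cf. [Pan13, Section 1.2]) gives
$$m'(s)=-\mathbb E\big\langle\!\big\langle(\phi_1-\phi_2)\phi_1\Phi_s(x^1)\big\rangle\!\big\rangle=\mathbb E\big\langle\!\big\langle(\phi_1-\phi_2)\phi_1(C_{11}+C_{12}-2C_{13})\big\rangle\!\big\rangle.$$

We have $|C_{ij}|\le2\beta k(x^i-x^j)$. So $\mathcal E^c$ contributes $o(1)\beta$, and by (3.7) so do $C_{12}$ and $C_{13}$. On $\mathcal E$ we have $\pi_s(|x|)\le(1+\sqrt2)\sqrt d$, so $\pi_s(\zeta\ne1)=o(1)$ by concentration. Where $\zeta(x^1)=1$ we have $C_{11}=(1+o(1))\beta$. Altogether,
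$$m'(s)=\beta\big(\mathbb E\operatorname{Var}_{\pi_s}\phi+o(1)\big).$$

On $\mathcal E$, the law of $\langle v,x\rangle$ under $\pi_s$ is log-concave with variance in $[1/8,8]$. It therefore has density at most $3$ and puts mass at least $3/4$ on an interval of length $12$. The part of that interval on which the sine is within $\delta$ of a given value has length at most $C\sqrt\delta$. Hence $\operatorname{Var}_{\pi_s}\phi\ge c$, and $m'(s)\ge c\beta$.

Let $a(s)$ be the expectation of $\phi$ at the output of the sampler run on $V_s$. By assumption $|a(s)-m(s)|\le3/d$. Consequently,

$$a(1/d)-a(0)\ge(c\beta-6)/d.\tag{3.8}$$

**Step 3: the sampler responds weakly.** We may assume that the sampler makes exactly $N$ distinct queries $x_j$. We may also reveal $y_j=e^{s\phi(x_j)}H(x_j)$, which determines $V_s(x_j)$.

Condition on $v$ and on the internal randomness. Then $x_j$ is a function of $y_1,\dots,y_{j-1}$ that does not depend on $s$. Let $K=(k(x_i-x_j))_{i,j}$, with Cholesky factorization $K=LL^\top$, and let $\Delta=\operatorname{diag}(\phi(x_j))$. Multiplying the successive conditional densities shows that $y$ has density
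$$p_s(y)\propto(\det L)^{-1}\exp\big(-s\operatorname{tr}\Delta-\tfrac12|z|^2\big),\qquad z=L^{-1}e^{-s\Delta}y,$$
with a constant depending only on $N$. Moreover, $z_j$ is standard Gaussian given $y_1,\dots,y_{j-1}$.

The matrix $A=L^{-1}\Delta L$ is lower triangular with $|A_{jj}|\le1$, and its $j$th row is determined by $y_1,\dots,y_{j-1}$. The score
$$\partial_s\log p_s=z^\top Az-\operatorname{tr}A=\sum_j\Big[A_{jj}(z_j^2-1)+z_j\sum_{i<j}A_{ji}z_i\Big]$$
is thus a sum of martingale differences. Since $\sum_{i<j}A_{ji}^2=\frac12\|A-A^\top\|_F^2$, we obtain

$$\mathbb E(\partial_s\log p_s)^2\le2N+N\,\mathbb E\big[\|A-A^\top\|^2|z|^2\big].\tag{3.9}$$

We show that $A$ is almost symmetric, however closely the queries cluster. Let $E$ be their span and $v_E$ the projection of $v$ onto $E$. The projection of $\omega$ onto $E$ has a density
$$q(w)\propto(1+h^2|w|^2)^{-(10+\dim E)/2}.$$
Hence $|\log q(w+v_E)-\log q(w)|\le\delta:=(N+10)h|v_E|/2$.

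For $b\in\mathbb R^N$ put $\hat b(w)=\sum_jb_je^{\mathrm i\langle w,x_j\rangle}$, so that $b^\top Kb=\int_E|\hat b|^2q$. The matrix $\Delta$ is the imaginary part of $\operatorname{diag}(e^{\mathrm i\langle v_E,x_j\rangle})$. A shift of the integration variable therefore gives, for $b,b'\in\mathbb R^N$,
$$b^\top(\Delta K-K\Delta)b'=\operatorname{Im}\int_E\hat b(w+v_E)\,\overline{\hat b'(w)}\,\big(q(w)-q(w+v_E)\big)\,dw.$$
The last factor is at most $2\sinh(\delta/2)\sqrt{q(w)q(w+v_E)}$ in modulus. Since $A-A^\top=L^{-1}(\Delta K-K\Delta)L^{-\top}$, Cauchy–Schwarz yields
$$\|A-A^\top\|\le2\sinh(\delta/2).$$

Now average over $v$ and the internal randomness. Given $H$, the answers depend on $v$ only through $N$ adaptively chosen linear functionals. So $d|v_E|^2$ is stochastically dominated by a chi-squared variable with $N$ degrees of freedom. It follows that the $L_4$-norm of $\|A-A^\top\|$ is at most $CN^{3/2}d^{-1/6}$. The average of (3.9) is then at most $2N+CN^5d^{-1/3}\le3N$.

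As $|\phi|\le1$, we conclude that
$$|a(1/d)-a(0)|\le\int_0^{1/d}\mathbb E|\partial_s\log p_s|\,ds\le\sqrt{3N}/d.$$
Together with (3.8) this gives $N\ge cT^2$. ∎

### 3.5 Gibbsian Polar Slice Sampling

Call a $\pi$-invariant kernel *planar* if the next state lies in the linear span of the current state and one independent standard Gaussian vector. GPSS and the other methods named after (1.1) are planar.

**Example 3.13.** Let $V$ be as in (1.1), with $d$ large. Then $\tau\le C\log^2d$, while every planar kernel $P$ satisfies $\mathsf{gap}_\pi(P)\le Cd^{-1/2}\log^3d$.

*Proof.* We have $V\in\mathcal V(d,2)$ and $\gamma(\Phi)=0$, and $\operatorname{Var}_\gamma\Phi$ is of order $h^4d=\log^2d$. Lemma A.1(i) and Proposition 3.1 give the bound on $\tau$. Lemma A.1(i) also gives
$$\pi(\Phi)\le-\operatorname{KL}(\pi|\gamma)\le-4c_1\log^2d$$
for a universal $c_1>0$.

Let $X\sim\pi$, and let $X'=aX+bZ\sim\pi$ be the next state. The following statements hold with probability $1-O(1/d)$.

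- The norms of $X$, $X'$ and $Z$, and the distance of $Z$ from the line $\mathbb RX$, are of order $\sqrt d$. Hence $|a|,|b|\le C$.
- We have $\Phi(X')\le-3c_1\log^2d$. This is Hoeffding's inequality for the product measure $\pi$.
- We have $\Phi(a'X+b'Z)\ge-2c_1\log^2d$ whenever $|a'|\le C$ and $h\log d\le|b'|\le C$. Indeed, for fixed $a',b'$ and given $X$, this is a sum of $d$ independent terms bounded by $h^2/2$, with total mean $o(1)$. Hoeffding's inequality gives failure probability $e^{-c\log^2d}$ at the level $-c_1\log^2d$. The expression is $Cd$-Lipschitz in $(a',b')$, so a net of $O(d^2)$ points suffices.

Together they force $|b|<h\log d$, and thus $\mathbb E\sin^2\angle(X,X')\le Ch^2\log^2d$.

For an independent copy $X''$ of $X$ we have $\mathbb E\sin^2\angle(X,X'')\ge1/2$. Indeed, the covariance of $\pi$ is at most $2I$, and its mean $-\pi(\nabla\Phi)$ has norm at most $h\sqrt d$. Using the entries of $xx^\top/|x|^2$ as test functions gives
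$$\mathsf{gap}_\pi(P)\le\frac{\mathbb E\sin^2\angle(X,X')}{\mathbb E\sin^2\angle(X,X'')}\le Ch^2\log^2d.\qquad∎$$

So the relaxation time of GPSS is not bounded by any polynomial in $\tau$ and $\log d$, even on $\mathcal V(d,2)$. On the same target, Theorem 3.5 needs only $\mathrm{polylog}(d/\varepsilon)$ evaluations.

## 4 Concluding Remarks

For smooth, strongly log-concave targets, the spectral gap of PSS describes the cost of sampling from density values. Every lower bound on the gap yields an implementable sampler, at a quadratic loss that is necessary at high accuracy. Every upper bound on the gap limits all gradient-free samplers that do not know the orientation of the target. No symmetry is needed in either direction.

The results have limitations. The powers of $\kappa$ and of the logarithm in Theorem 3.5 are large and have not been optimized, and we make no claim about practical performance. For $\tau$ beyond $\sqrt d$, the known bounds that are linear in $d$ are better. Theorem 3.12 concerns accuracy $1/d$ and samplers that work on the whole class. At constant accuracy we only know that the optimal exponent lies between $1$ and $2$.

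Finally, the proofs use the two-sided Hessian bound throughout. PSS is also fast for certain non-smooth and heavy-tailed targets [RS24, Sch23, RS26]. Whether a version of (1.2) holds for asymmetric targets of those types remains open.

## Appendix A Auxiliary Results

For convex functions, small deviation bounds in terms of the variance are due to Paouris and Valettas [PV18]. See [Che23] for an approach by stochastic control. We need a semiconvex version.

**Lemma A.1.** Let $\Psi\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2\Psi\|\le L$, and put $\sigma^2=\operatorname{Var}_\gamma\Psi$.

(i) If $I+\nabla^2\Psi\succeq\alpha I$ with $\alpha\in(0,1]$ and $\nu\propto e^{-\Psi}\gamma$, then
$$\log\gamma\big(e^{\gamma(\Psi)-\Psi}\big)\le\frac{\sigma^2}{2\alpha},\qquad\frac{\sigma^2}{2(1+L)^2}\le\operatorname{KL}(\nu|\gamma)\le\frac{2\sigma^2}{\alpha^2}.$$

(ii) Under $\gamma$ we have $\|\Psi-\gamma(\Psi)\|_\psi\le2(\sigma+L)$.

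*Proof.* Assume $\gamma(\Psi)=0$. For (i), use the Föllmer process and put $x^2=\mathbb E|u|_2^2=2\operatorname{KL}(\nu|\gamma)$. Then $X_1=B_1+U$ with $U=\int_0^1u_t\,dt$ and $\mathbb E|U|^2\le x^2$.

By the Clark–Ocone formula, $g_t=\mathbb E[\nabla\Psi(B_1)|\mathcal F_t]$ satisfies $\mathbb E|g|_2^2=\sigma^2$. Since $u$ is adapted,
$$\mathbb E\langle\nabla\Psi(B_1),U\rangle=\mathbb E\int_0^1\langle g_t,u_t\rangle\,dt\ge-\sigma x.$$
The lower Hessian bound gives $\mathbb E\Psi(X_1)\ge-\sigma x-(1-\alpha)x^2/2$. Therefore
$$0\le\log\gamma(e^{-\Psi})=-\mathbb E\Psi(X_1)-\frac{x^2}2\le\sigma x-\frac{\alpha x^2}2\le\frac{\sigma^2}{2\alpha}.$$
This proves the first bound and $x\le2\sigma/\alpha$. Moreover, $g_t+u_t=\mathbb E[\nabla\Psi(B_1)-\nabla\Psi(X_1)|\mathcal F_t]$, so $\sigma\le(1+L)x$.

For (ii), apply (i) with $\alpha=1/2$ to $\pm\Psi/(2\sigma+2L)$, and use $2e^{1/4}\le3$. ∎

The next lemma is in the spirit of the martingale proofs of Gaussian isoperimetry [BM00].

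**Lemma A.2.** Let $A\in\mathcal F_1$ have probability $p\in(0,1/2]$. There is an adapted $b$ with $|b|_2\le1$ almost surely and
$$\mathbb E\Big[1_A\int_0^1\langle b_t,dB_t\rangle\Big]\ge\frac p4\sqrt{\log(1/p)}.$$

*Proof.* Put $s=\log(1/p)$ and $G_t=\mathbb P(A|\mathcal F_t)$. Before the first zero of $G$ we can write $G_t=p\exp(M_t-\langle M\rangle_t/2)$ with $M_t=\int_0^t\langle a_r,dB_r\rangle$. Let $\varsigma$ be the first time at which $\langle M\rangle$ reaches $s/4$, or $1$ if there is none. While $\langle M\rangle$ stays bounded, $G$ cannot reach zero, so $M_\varsigma$ is well defined.

On $A\cap\{\langle M\rangle_\varsigma<s/4\}$ we have $\varsigma=1$ and $G_1=1$, hence $M_\varsigma\ge s$. By the exponential martingale inequality this has probability at most $e^{-2s}\le p/2$. Itô's isometry gives
$$\mathbb E[1_AM_\varsigma]=\mathbb E\int_0^\varsigma G_t|a_t|^2dt=\mathbb E[1_A\langle M\rangle_\varsigma]\ge\frac{ps}8.$$
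Take $b=2s^{-1/2}a\,1_{[0,\varsigma]}$. ∎

**Lemma A.3.** Let $\ell$ be even and $0<\rho\le1/2$. Let $2r_1,\dots,2r_\ell$ be the zeros of the Chebyshev polynomial $\mathsf T_\ell$. Let $L_j$ be the Lagrange polynomials for the nodes $r_j$, and put $w_j=\rho L_j(\rho)/r_j$. Then $\sum_j|w_j|\le4\rho\ell^2$ and
$$\Big|\sum_jw_jr_j^k-\rho^k\Big|\le(1+4\rho\ell^2)\,2^{-\ell}\qquad\text{for all }k\ge1.$$

*Proof.* Discrete orthogonality gives
$$L_j(\rho)=\frac1\ell\Big(1+2\sum_{k=1}^{\ell-1}\mathsf T_k(2r_j)\mathsf T_k(2\rho)\Big),$$
so $|L_j(\rho)|\le2$. Since $\ell$ is even, $1/(2\ell)\le|r_j|\le1/2$. This proves the first claim.

For $1\le k\le\ell$, interpolation of $r^{k-1}$ is exact and the error vanishes. For $k>\ell$, both $\rho^k$ and all $|r_j|^k$ are at most $2^{-\ell}$. ∎
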